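\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\bm{A}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bd}{\bm{d}}
\newcommand{\be}{\bm{e}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bq}{\bm{q}}
\newcommand{\br}{\bm{r}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bzero}{\bm{0}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\normone}[1]{\lVert #1\rVert_{1}}
\newcommand{\normtwo}[1]{\lVert #1\rVert_{2}}
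\newcommand{\normsq}[1]{\lVert #1\rVert_{2}^{2}}
\newcommand{\norminf}[1]{\lVert #1\rVert_{\infty}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\sgn}{sgn}

\title{A short proof that the differential inclusion of the lasso problem\\ is solved exactly in finitely many steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Langlois and Darbon showed that the gradient inclusion of the dual lasso problem has a trajectory made of finitely many explicit straight pieces, and that the last piece delivers a primal and a dual solution. We give a short, elementary proof of this theorem. The least-squares problem that defines the velocity is the primal lasso problem restricted to a cone of signs, and any one of its solutions stays optimal along a piece until exactly the moment the piece ends. This single statement both integrates the flow and forces the primal objective down at every breakpoint, so no cone of signs recurs. The proof covers every matrix, data vector, hyperparameter $t\geqslant0$ and feasible starting point, and every choice among tied least-squares solutions.
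\end{abstract}

\noindent\textit{Keywords:} Lasso, basis pursuit, differential inclusions, nonnegative least squares, finite termination.

\medskip
\noindent\textbf{Mathematics Subject Classification: 90C25, 65K05, 34A60, 62J07}

\section{Introduction}\label{sec:intro}
Given a real $m\times n$ matrix $\bA$, data $\bb\in\R^m$ and a hyperparameter $t>0$, the lasso problem is
\begin{equation}\label{eq:lasso}\tag{LASSO}
\min_{\bx\in\R^n}\Big\{\normone{\bx}+\frac{1}{2t}\normsq{\bA\bx-\bb}\Big\}.
\end{equation}
Its counterpart at $t=0$ is basis pursuit,
\begin{equation}\label{eq:bp}\tag{BP}
\min_{\bx\in\R^n}\normone{\bx}\quad\text{subject to}\quad\bA\bx=\bb.
\end{equation}

Langlois and Darbon~\cite{LD25} solve both problems by following the steepest descent trajectory of the dual objective. Their main theorem~\cite[Theorem~4.2, with Theorem~4.1 and Section~4.5]{LD25} says that Algorithm~\ref{alg:lasso} traces this trajectory exactly, stops after finitely many iterations, and returns an optimal primal and dual pair. The revised version~\cite{LD26} drops all assumptions on $\bA$ and $\bb$ and adds a certificate for infeasible instances of~\eqref{eq:bp}. We prove the theorem in this stronger form.

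\paragraph{Contributions of this paper:}
\textbf{(i)} We derive the shape of the trajectory and the finiteness of its number of pieces from one equivalence, Proposition~\ref{prop:segment}, whose proof takes a few lines. The idea is to hold a primal vector fixed while the dual point moves.
\textbf{(ii)} The proof uses no existence or convergence theorem for differential inclusions, no duality theorem and no linear independence of active constraints. It treats $t=0$ and $t>0$ together until the output is read off. Its only inputs are the four textbook facts in Appendix~\ref{app:background}.

\paragraph{Related work:}
The proof in~\cite{LD25,LD26} starts from Fenchel duality and the general theory of gradient inclusions~\cite{AC}. It then establishes a five-part proposition on the descent direction, a local integration theorem and a lemma on the jump of the speed, and only then counts the pieces. Langlois, Onwunta and Darbon~\cite{LOD} extend the theory to all convex quadratic programs. For Hessians that are multiples of the identity, which include the dual lasso, they show that no active set occurs twice~\cite[Section~4.3]{LOD}. That argument selects multipliers supported on linearly independent constraints and works with the normal component in Moreau's decomposition of the negative gradient. Our simplification is the removal of this supporting apparatus. We have not compared our proof with the full text of the concluding counting steps of~\cite{LD26,LOD}, and we claim no priority for the monotone quantity itself; see Remark~\ref{rem:gap}.

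The case $t=0$ is older. Tendero et al.~\cite{TCDS} integrated the gradient inclusion of dual basis pursuit. Before them, Burger et al.~\cite{BMBO} solved the corresponding inverse scale space flow by a sequence of nonnegative least-squares (NNLS) problems; as we remember it, they also propose a damped variant for the penalized problem. See also~\cite{MB} and~\cite[Chapter~VIII, Section~3.4]{HUL}. At $t=0$ our termination argument reduces to the known one, in which the residual decreases strictly and there are finitely many sign patterns~\cite{BMBO,PF}. The same principle underlies the active set methods of~\cite{LH,OPT,LBRN}, the last two of which apply it to the lasso objective, and we borrow it from these works.

\begin{algorithm}[ht]
\caption{The algorithm of Langlois and Darbon, with the convention $1/0=+\infty$.}\label{alg:lasso}
\Input{$\bA\in\R^{m\times n}$, $\bb\in\R^m$, $t\geqslant0$, and $\bp^{(0)}\in\R^m$ with $\norminf{\bA^\top\bp^{(0)}}\leqslant1$.}
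\Output{An optimal pair $(\bx^s,\bp^s)$, or a certificate that~\eqref{eq:bp} is infeasible.}
\For{$k=0,1,2,\dots$}{
Pick any minimizer $\bx^{(k)}$ of $\normsq{\bA\bx-\bb-t\bp^{(k)}}$ over the cone $\cS(\bp^{(k)})$ defined in~\eqref{eq:cone}\;
$\bd^{(k)}=\bA\bx^{(k)}-\bb-t\bp^{(k)}$\;
$\Delta^{(k)}=\sup\{\Delta\geqslant0:\norminf{\bA^\top(\bp^{(k)}+\Delta\bd^{(k)})}\leqslant1\}$\;
\lIf{$\Delta^{(k)}\geqslant1/t$}{set $K=k$ and leave the loop}
$\bp^{(k+1)}=\bp^{(k)}+\Delta^{(k)}\bd^{(k)}$\;
}
\lIf{$t>0$}{return $(\bx^s,\bp^s)=(\bx^{(K)},\,\bp^{(K)}+\bd^{(K)}/t)$}
\lElseIf{$\bd^{(K)}=\bzero$}{return $(\bx^s,\bp^s)=(\bx^{(K)},\,\bp^{(K)})$}
\lElse{return the certificate $\bd^{(K)}$}
\end{algorithm}

\paragraph{Organization of this paper:}
Section~\ref{sec:setup} introduces the cones of signs and the duality gap. Section~\ref{sec:selection} characterizes the solutions of the NNLS problem. Section~\ref{sec:dynamics} follows one such solution along a segment and deduces the main result, Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} discusses the scope of the argument.

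\section{Setup}\label{sec:setup}
We fix arbitrary $\bA$, $\bb$ and $t\geqslant0$, and we read $1/t$ as $+\infty$ when $t=0$. The dual problem is to minimize
\[
V(\bp)\coloneqq\frac t2\normsq{\bp}+\ip{\bp}{\bb}+\chi_C(\bp),\qquad C\coloneqq\{\bp\in\R^m:\norminf{\bA^\top\bp}\leqslant1\},
\]
where $\chi_C$ equals $0$ on $C$ and $+\infty$ elsewhere.

\subsection{Structure of the constraints}
For $\bx\in\R^n$ and $\bp\in C$, define the \emph{residual} and the \emph{slack}
\[
\br(\bx,\bp)\coloneqq\bA\bx-\bb-t\bp,\qquad g(\bx,\bp)\coloneqq\normone{\bx}+\ip{\bA\bx}{\bp}.
\]
The polyhedron $C$ is cut out by the constraints $\ip{\bA\be}{\bp}\geqslant-1$, where $\be$ runs over the signed basis vectors $\pm\be_1,\dots,\pm\be_n$. Let $\cE(\bp)$ be the set of those $\be$ whose constraint is active at $\bp$. The slack is the sum of the nonnegative terms $|x_j|\,(1+\ip{\bA\sgn(x_j)\be_j}{\bp})$. Hence $g\geqslant0$, and
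\begin{equation}\label{eq:cone}
\cS(\bp)\coloneqq\{\bx\in\R^n:g(\bx,\bp)=0\}=\cone\cE(\bp),
\end{equation}
with $\cone\varnothing=\{\bzero\}$. We call $\cS(\bp)$ the \emph{cone of signs} at $\bp$. There are at most $3^n$ such cones, because $\cE(\bp)$ never contains both $\be_j$ and $-\be_j$. The elements of $\cS(\bp)$ are the vectors written $\bm D(\bp)\bm u$ in~\cite{LD25}, with $\bm u\geqslant\bzero$ supported on the equicorrelation set, so line~2 of Algorithm~\ref{alg:lasso} is the NNLS problem of that paper.

A vector $\bd$ is \emph{feasible at} $\bp\in C$ if $\bp+\epsilon\bd\in C$ for some $\epsilon>0$. Only active constraints matter for small $\epsilon$, so
\begin{equation}\label{eq:feasible}
\bd\text{ is feasible at }\bp\iff\ip{\bA\by}{\bd}\geqslant0\ \text{ for all }\by\in\cS(\bp).
\end{equation}

\subsection{The duality gap and the optimality conditions}
Let
\[
F(\bx)\coloneqq t\normone{\bx}+\tfrac12\normsq{\bA\bx-\bb},
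\]
which for $t>0$ is $t$ times the objective of~\eqref{eq:lasso}. Expanding $\normsq{(\bA\bx-\bb)-t\bp}$ gives the usual splitting of the duality gap,
\begin{equation}\label{eq:gap}
F(\bx)+tV(\bp)=\tfrac12\normsq{\br(\bx,\bp)}+t\,g(\bx,\bp)\qquad(\bx\in\R^n,\ \bp\in C).
\end{equation}
It contains the half of the standard optimality conditions that we need.

\begin{lem}\label{lem:optimal}
Let $\bp\in C$ and $\bx\in\cS(\bp)$ satisfy $\br(\bx,\bp)=\bzero$. Then $\bp$ minimizes $V$, and $\bx$ solves~\eqref{eq:lasso} if $t>0$ and~\eqref{eq:bp} if $t=0$.
\end{lem}
\begin{proof}
If $t>0$, then $F(\by)+tV(\bq)\geqslant0$ for all $\by\in\R^n$ and $\bq\in C$ by~\eqref{eq:gap}. If $t=0$, then $\bA\bx=\bb$, and $\normone{\by}+V(\bq)=g(\by,\bq)\geqslant0$ whenever $\bA\by=\bb$ and $\bq\in C$. In both cases the sum vanishes at $(\by,\bq)=(\bx,\bp)$, so each of its two terms is minimal there.
\end{proof}

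\section{The minimal selection}\label{sec:selection}

\subsection{The slow system}
By~\eqref{eq:cone} and fact~(A1), for every $\bp\in C$,
\[
-\partial V(\bp)=\{\br(\bx,\bp):\bx\in\cS(\bp)\}.
\]
By~(A2), this translate of a finitely generated cone has a unique element $\bd(\bp)$ of least norm, the \emph{minimal selection}. Thus the set of NNLS solutions
\[
X(\bp)\coloneqq\argmin_{\bx\in\cS(\bp)}\normsq{\br(\bx,\bp)}
\]
is nonempty, and $\br(\bx,\bp)=\bd(\bp)$ for every $\bx\in X(\bp)$.

A solution of the gradient inclusion
\begin{equation}\label{eq:inclusion}
\dot\bp(\tau)\in-\partial V(\bp(\tau)),\qquad\bp(0)=\bp^{(0)}\in C,
\end{equation}
is a locally absolutely continuous curve $[0,+\infty)\to C$ that starts at $\bp^{(0)}$ and satisfies the inclusion almost everywhere. As in~\cite{LD25}, the \emph{slow system} is
\begin{equation}\label{eq:slow}
\dot\bp(\tau)=\bd(\bp(\tau)),\qquad\bp(0)=\bp^{(0)}.
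\end{equation}
Any solution of~\eqref{eq:slow} solves~\eqref{eq:inclusion}. We do not assume that either problem has a solution.

\subsection{Characterizing the minimal selection}
\begin{lem}\label{lem:nnls}
Let $\bp\in C$, $\bx\in\cS(\bp)$ and $\br=\br(\bx,\bp)$. The following are equivalent:
\begin{itemize}
\item[(i)] $\bx\in X(\bp)$;
\item[(ii)] $\bx$ minimizes $F$ over $\cS(\bp)$;
\item[(iii)] $\ip{\bA\bx}{\br}=0$ and $\br$ is feasible at $\bp$.
\end{itemize}
\end{lem}
\begin{proof}
By~\eqref{eq:gap}, the functions $F$ and $\frac12\normsq{\br(\cdot,\bp)}$ differ by a constant on $\cS(\bp)$, so (i) and (ii) are equivalent. By~(A3), statement (i) holds if and only if $\ip{\bA(\by-\bx)}{\br}\geqslant0$ for all $\by\in\cS(\bp)$. The choices $\by=\bzero$ and $\by=2\bx$ show that this condition forces $\ip{\bA\bx}{\br}=0$. Given that equality, the condition says exactly that $\br$ is feasible at $\bp$, by~\eqref{eq:feasible}.
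\end{proof}

In particular, $\bd(\bp)$ is feasible at $\bp$, so the maximal step
\[
\Delta_*(\bp)\coloneqq\sup\{\Delta\geqslant0:\bp+\Delta\bd(\bp)\in C\}
\]
is positive. It is infinite if and only if $\bm w\coloneqq\bA^\top\bd(\bp)$ is zero. Otherwise it is the least of the ratios $(\sgn w_j-[\bA^\top\bp]_j)/w_j$ with $w_j\neq0$, which is how~\cite{LD25} computes it.

\section{Dynamics of the slow system}\label{sec:dynamics}

\subsection{One least-squares solution serves a whole segment}
\begin{prop}\label{prop:segment}
Let $\bp\in C$, $\bx\in X(\bp)$ and $\bd=\bd(\bp)$. Let $\bq=\bp+\Delta\bd$, where $\Delta$ is finite and $0\leqslant\Delta\leqslant\Delta_*(\bp)$. Then $\bq\in C$,
\begin{equation}\label{eq:carry}
\bx\in\cS(\bq)\quad\text{and}\quad\br(\bx,\bq)=(1-t\Delta)\bd.
\end{equation}
If moreover $\Delta<1/t$, then
\begin{equation}\label{eq:iff}
\bx\in X(\bq)\iff\Delta<\Delta_*(\bp).
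\end{equation}
\end{prop}
\begin{proof}
The point $\bq$ lies in $C$ because $C$ is closed and convex. Lemma~\ref{lem:nnls}(iii) gives $\ip{\bA\bx}{\bd}=0$, so $g(\bx,\bq)=g(\bx,\bp)=0$. Also $\br(\bx,\bq)=\br(\bx,\bp)-t\Delta\bd$, which proves~\eqref{eq:carry}. If $\Delta<1/t$, then $\br(\bx,\bq)$ is a positive multiple of $\bd$ and is orthogonal to $\bA\bx$. By Lemma~\ref{lem:nnls}(iii) at $\bq$, we have $\bx\in X(\bq)$ if and only if $\bd$ is feasible at $\bq$, that is, if and only if $\Delta<\Delta_*(\bp)$.
\end{proof}

\subsection{Explicit global solution and exactness of the algorithm}
Time is converted into step length by the function
\[
f(\tau)\coloneqq\int_0^\tau e^{-t\sigma}\,d\sigma=
\begin{cases}\tau&\text{if }t=0,\\(1-e^{-t\tau})/t&\text{if }t>0.\end{cases}
\]
It is an increasing bijection from $[0,+\infty)$ onto $[0,1/t)$, and $f'=1-tf$.

\begin{thm}[Langlois and Darbon]\label{thm:main}
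Run Algorithm~\ref{alg:lasso} with any $\bA$, $\bb$, $t\geqslant0$ and $\bp^{(0)}\in C$, and with any choices $\bx^{(k)}\in X(\bp^{(k)})$.
\begin{itemize}
\item[(i)] (Termination) The loop ends at an index $K<3^n$, and $F(\bx^{(0)})>\dots>F(\bx^{(K)})$.

\item[(ii)] (Trajectory) Put $\tau^{(0)}=0$, $\tau^{(k+1)}=\tau^{(k)}+f^{-1}(\Delta^{(k)})$ for $k<K$, and $\tau^{(K+1)}=+\infty$. The curve
\begin{equation}\label{eq:trajectory}
\bp(\tau)=\bp^{(k)}+f(\tau-\tau^{(k)})\,\bd^{(k)},\qquad\tau\in[\tau^{(k)},\tau^{(k+1)}),\quad0\leqslant k\leqslant K,
\end{equation}
is the unique solution of~\eqref{eq:inclusion} and of~\eqref{eq:slow}. Its right derivative is $\bd(\bp(\tau))$ at every $\tau\geqslant0$.

\item[(iii)] (Output) If $t>0$ or $\bb\in\mathrm{Im}(\bA)$, the algorithm returns a pair $(\bx^s,\bp^s)$ of primal and dual solutions, and $\bp(\tau)\to\bp^s$ as $\tau\to+\infty$. If in addition $t=0$, then $\bp(\tau)=\bp^s$ for all $\tau\geqslant\tau^{(K)}$. In the remaining case, $t=0$ and $\bb\notin\mathrm{Im}(\bA)$, it returns a vector $\bd^{(K)}$ with $\bA^\top\bd^{(K)}=\bzero$ and $\ip{\bb}{\bd^{(K)}}<0$, and $\normtwo{\bp(\tau)}\to+\infty$.
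\end{itemize}
\end{thm}

\begin{proof}
Each part applies Proposition~\ref{prop:segment} to $\bp^{(k)}$ and $\bx^{(k)}$.

\emph{(i)} Suppose the loop does not end at index $k$, so that $\Delta^{(k)}<1/t$. Taking $\Delta=\Delta^{(k)}$ shows that $\bp^{(k+1)}\in C$ and that $\bx^{(k)}$ lies in $\cS(\bp^{(k+1)})$ but not in $X(\bp^{(k+1)})$. By Lemma~\ref{lem:nnls}(ii),
\[
\min_{\cS(\bp^{(k+1)})}F=F(\bx^{(k+1)})<F(\bx^{(k)})=\min_{\cS(\bp^{(k)})}F.
\]
The cones $\cS(\bp^{(k)})$ are therefore pairwise distinct, and there are at most $3^n$ of them.

\emph{(ii)} The curve~\eqref{eq:trajectory} has finitely many smooth pieces, and it is continuous by the choice of the times $\tau^{(k)}$. For $\tau\in[\tau^{(k)},\tau^{(k+1)})$, the number $\Delta=f(\tau-\tau^{(k)})$ is smaller than both $1/t$ and $\Delta^{(k)}$; for $k=K$ this uses $\Delta^{(K)}\geqslant1/t$. Hence $\bx^{(k)}\in X(\bp(\tau))$ by~\eqref{eq:iff}, and~\eqref{eq:carry} gives
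\[
\bd(\bp(\tau))=(1-t\Delta)\,\bd^{(k)}=f'(\tau-\tau^{(k)})\,\bd^{(k)}.
\]
This is the right derivative of the curve, which thus solves~\eqref{eq:slow} and~\eqref{eq:inclusion}. If $\bq(\cdot)$ also solves~\eqref{eq:inclusion}, then $\frac{d}{d\tau}\normsq{\bp-\bq}=2\ip{\dot\bp-\dot\bq}{\bp-\bq}\leqslant0$ almost everywhere by~(A4), so $\bq(\cdot)=\bp(\cdot)$.

\emph{(iii)} If $t>0$, the last piece tends to $\bp^s=\bp^{(K)}+\bd^{(K)}/t$. Taking $\Delta=1/t\leqslant\Delta^{(K)}$ in~\eqref{eq:carry} gives $\bx^{(K)}\in\cS(\bp^s)$ and $\br(\bx^{(K)},\bp^s)=\bzero$, so Lemma~\ref{lem:optimal} applies.

If $t=0$, then $\Delta^{(K)}=+\infty$. So $\bd^{(K)}=\bA\bx^{(K)}-\bb$ satisfies $\bA^\top\bd^{(K)}=\bzero$, and hence $\ip{\bb}{\bd^{(K)}}=-\normsq{\bd^{(K)}}$. When $\bb\in\mathrm{Im}(\bA)$, the left side vanishes. Then $\bd^{(K)}=\bzero$, the last piece is constant, and Lemma~\ref{lem:optimal} applies to $(\bx^{(K)},\bp^{(K)})$. When $\bb\notin\mathrm{Im}(\bA)$, we have $\bd^{(K)}\neq\bzero$, so $\ip{\bb}{\bd^{(K)}}<0$ and the last piece is an unbounded ray.
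\end{proof}

\begin{rem}[Why the speed is not enough]
The proof of~\cite[Theorem~4.2]{LD25} infers from the strict decrease of $\normtwo{\bd^{(k)}}$ that no face is used twice. For $t=0$ the speed depends only on the active constraints, and the inference is immediate. For $t>0$ it needs a further argument. Take $\bA=\bm I_2$, $\bb=(2,0)$ and $t=1$. All points $\bp=(-1,s)$ with $|s|<1$ have the same cone of signs, yet $\bd(\bp)=(0,-s)$. In contrast, the NNLS solution $\bx=(1,0)$ does not depend on $s$, as Lemma~\ref{lem:nnls}(ii) predicts.
\end{rem}

\begin{rem}[Other readings of the monotone quantity]\label{rem:gap}
For $t>0$, identity~\eqref{eq:gap} shows that the duality gap of $(\bx^{(k)},\bp^{(k)})$ equals $\normsq{\bd^{(k)}}/(2t)$. Also, for $\bx\in X(\bp)$ and $t\geqslant0$, the relations $g(\bx,\bp)=0$ and $\ip{\bA\bx}{\br(\bx,\bp)}=0$ give $t\normone{\bx}=\ip{\bA\bx}{\bb-\bA\bx}$, and hence $2F(\bx)=\normsq{\bb}-\normsq{\bA\bx}$. The decrease of $F$ is therefore equivalent to growth in norm of $-\bA\bx^{(k)}$, the normal component that appears in~\cite[Section~4.3]{LOD}. The advantage of $F$ is that it does not involve $\bp$. Its minimum over a cone depends only on that cone, so no formula for the minimizer is needed.
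\end{rem}

\section{Conclusion}\label{sec:conclusion}
The two directions of the equivalence~\eqref{eq:iff} are the two halves of the theorem. Before the end of a segment the primal vector stays optimal, which gives the evolution rule and the local solution of~\cite[Proposition~4.1(v) and Theorem~4.1]{LD25}. At the end it is still admissible but no longer optimal, which replaces the jump lemma~\cite[Lemma~4.1]{LD25} and gives termination.

The same proof covers any nonempty polyhedron $C=\{\bp:\bA^\top\bp+\bc\geqslant\bzero\}$, which is the setting of~\cite[Algorithm~1]{LOD}. Restrict $\bx$ to the nonnegative orthant, replace $\normone{\bx}$ by $\ip{\bc}{\bx}$ throughout, take maximal steps in this $C$, and let $\cE(\bp)$ consist of the $\be_j$ whose constraint is active. Then~\eqref{eq:cone}--\eqref{eq:gap} still hold, and the bound becomes $K<2^n$. The only other change is that an infinite step now means $\bA^\top\bd\geqslant\bzero$. At $t=0$, either $\bd^{(K)}=\bzero$ and the last pair is optimal, or $\ip{\bb}{\bd^{(K)}}=-\normsq{\bd^{(K)}}<0$ by Lemma~\ref{lem:nnls}(iii) and $V$ is unbounded below on the last ray. The argument does not reach the general quadratic programs of~\cite{LOD}, where the residual need not stay parallel to $\bd$ along a segment.

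\appendix
\section{Mathematical background}\label{app:background}
The following standard facts are used above. All spaces are Euclidean.
\begin{itemize}
\item[(A1)] Let $P=\{\bp:\ip{\ba_i}{\bp}\leqslant c_i,\ 1\leqslant i\leqslant l\}$ and let $\varphi$ be convex and differentiable on the whole space. For $\bp\in P$, we have $\partial(\varphi+\chi_P)(\bp)=\nabla\varphi(\bp)+\cone\{\ba_i:\ip{\ba_i}{\bp}=c_i\}$. See~\cite[Chapter~III, Example~5.2.6(b)]{HUL} and~\cite[Theorem~23.8]{Roc}.
\item[(A2)] A finitely generated cone is closed~\cite[Theorem~19.1]{Roc}. A nonempty closed convex set has exactly one element of least norm~\cite[Chapter~III, Section~3.1]{HUL}.
\item[(A3)] A point $\bx$ of a convex set $M$ minimizes a differentiable convex function $\varphi$ over $M$ if and only if $\ip{\nabla\varphi(\bx)}{\by-\bx}\geqslant0$ for all $\by\in M$.
\item[(A4)] If $\bm u\in\partial V(\bp)$ and $\bm v\in\partial V(\bq)$, then $\ip{\bm u-\bm v}{\bp-\bq}\geqslant0$. This is the sum of the two subgradient inequalities.
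\end{itemize}

\end{document}
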